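# Steady-state spectrum of disordered Lindbladian fermions at finite channel number

Claude

*Autonomous unpublished manuscript*

## Abstract

Free fermions with random gain and loss channels reach a Gaussian steady state. Parfenov and Burmistrov found the distribution of its occupations to leading order in a large number $m$ of channels per level. We determine this distribution at fixed $m>0$, in the limit of many levels. The Hamiltonian must be independent of the baths, and its density of states, which may have unbounded support, must have no atom of weight $2m$ or more. The distribution is given by a uniquely solvable operator Dyson equation on a half-line in time. For equal gain and loss rates we evaluate its width at every such $m$. For a density of states with integrable Fourier transform we solve the equation as the total rate $s$ tends to zero at a fixed ratio of the rates, uniformly while $s/m$ stays bounded. The result is a superposition of Wachter laws, which contains the known superposition of semicircles as a limit. For $m>1$ we also find the best bound on the modular energies that holds for all Hamiltonians, including those that depend on the baths.

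## 1 Introduction

Free fermions that exchange particles with Markovian reservoirs do not, in general, relax to a Gibbs state of their Hamiltonian. A unique steady state is nevertheless Gaussian [3]. It consists of independent natural orbitals with occupations $n_j$ and modular energies $\beta_j=\ln[(1-n_j)/n_j]$. These numbers fix the entropy and the full statistics of the particle number. Thompson and Kamenev [2] proposed a random-matrix model for them: $N$ levels coupled to $M\simeq mN$ random loss channels and as many gain channels.

Parfenov and Burmistrov [1] obtained the density $\varrho_{\rm st}$ of the $\beta_j$ at $m\gg1$. They linearised the steady state in the bath fluctuations and treated these as Gaussian. This gave the vector Dyson equation

$$
\frac1{g(E)}=b-\frac2m\int\nu(dE')\,\frac{s^2}{(E-E')^2+s^2}\,g(E'). \tag{1}
$$

Here $\nu$ is the density of states, $\gamma_+$ and $\gamma_-$ are the loss and gain rates, $s=\gamma_++\gamma_-$, and $b$ is measured from $\beta_0=\ln(\gamma_+/\gamma_-)$.

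Neither step is available at finite $m$. The same Wishart matrices then act as the source and as the damping, and the steady state depends on them nonlinearly. We therefore represent the resolvent of the steady state by a boundary problem in time. The Hamiltonian and the baths enter this problem linearly, and at $N\to\infty$ the average can be done without any expansion in $1/m$.

Section 2 states the model and the assumption on the Hamiltonian. The exact equation is given in Sec. 3. We use it for the width at equal rates in Sec. 4, and for the whole distribution at small $s$ and regular $\nu$ in Sec. 5. Section 6 concerns the extreme modular energies. Earlier work is discussed in Sec. 7, and Sec. 8 concludes. The longer proofs are in the Appendices.

## 2 Model and relaxation

Let $\sigma=+$ label the loss and $\sigma=-$ the gain. The rate matrices are $\Gamma_\sigma=\mu_\sigma^\dagger\mu_\sigma$. The $M\times N$ matrices $\mu_\pm$ have independent centred complex Gaussian entries of variance $\gamma_\pm/M$, with $\gamma_\pm>0$ and $M/N\to m>0$. For a Hermitian matrix $H_0$ put

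$$
Q=\tfrac12(\Gamma_++\Gamma_-),\qquad D=\Gamma_+-\Gamma_-,\qquad K=iH_0+Q .
$$

The steady-state distribution matrix is [1,2]

$$
F=\int_0^\infty dt\,e^{-Kt}De^{-K^\dagger t},\qquad KF+FK^\dagger=D. \tag{2}
$$

Its eigenvalues are $f_j=1-2n_j=\tanh(\beta_j/2)$. We write $\rho$ for their limiting distribution. Then $\varrho_{\rm st}$ is the image of $\rho$ under $\beta=2\operatorname{artanh}f\in[-\infty,\infty]$.

**Assumption (A).** $H_0$ is independent of the baths. Its level density converges weakly, almost surely, to a deterministic probability measure $\nu$, and $\nu(\{E\})<2m$ for every $E$.

The condition on atoms holds automatically if $m>1/2$ or if $\nu$ has a density. Some such condition is needed. A level of multiplicity above $2M$ contains a vector that couples to no channel, and the steady state is then not unique.

**Lemma 1.** Under (A) there are constants $C,c>0$ such that, almost surely for large $N$,

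$$
\|\Gamma_\pm\|\le C,\qquad \|e^{-Kt}\|\le Ce^{-ct}\quad(t\ge0). \tag{3}
$$

The proof is in Appendix A. Integrating the derivative of $\|e^{-K^\dagger t}y\|^2$ then gives

$$
\int_0^\infty dt\sum_\sigma\|\Gamma_\sigma^{1/2}e^{-K^\dagger t}y\|^2=\|y\|^2. \tag{4}
$$

## 3 The Dyson equation on the half-line

### 3.1 The resolvent as a boundary problem

Fix $\lambda\in\mathbb C\setminus[-1,1]$. Choose $\lambda_0\in\mathbb C$ such that the two numbers

$$
\zeta_\sigma=\frac{\sigma-\lambda_0}{\lambda-\lambda_0}\quad\text{satisfy}\quad|\zeta_\sigma|<1. \tag{5}
$$

For $|\lambda|>1$ one may take $\lambda_0=0$. For $\pm\operatorname{Im}\lambda>0$ one may take $\lambda_0=\mp iL$ with $L$ large. Define

$$
J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
a_\sigma=\begin{pmatrix}1/2&0\\-\zeta_\sigma&1/2\end{pmatrix},\qquad
a_\sigma^{-1}=\begin{pmatrix}2&0\\4\zeta_\sigma&2\end{pmatrix}.
$$

Consider, for a pair $\psi=(u,v)$ of $\mathbb C^N$-valued functions of $t>0$, the equation

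$$
\Big[J(\partial_t-iH_0)+\sum_\sigma a_\sigma\otimes\Gamma_\sigma\Big]\psi=0. \tag{6}
$$

By (2), its decaying solutions are $u=e^{-K^\dagger t}u(0)$ and $v=(F-\lambda_0)u/(\lambda-\lambda_0)$. The boundary condition $u(0)-v(0)=x$ therefore gives

$$
u(0)=(\lambda-\lambda_0)(\lambda-F)^{-1}x .
$$

### 3.2 The exact equation

On $L^2(\mathbb R_+;\mathbb C^2)$ let $\mathcal D_E=J(\partial_t-iE)$, with domain $\{(u,v)\in H^1:u(0)=v(0)\}$. This operator is skew-adjoint. Write $\operatorname{Re}X=(X+X^\dagger)/2$. Let $\mathbb H$ be the set of bounded operators with $\operatorname{Re}X\ge\epsilon$ for some $\epsilon>0$. This set is closed under sums and inverses, and by (5) it contains $a_\pm$.

For $\Sigma\in\mathbb H$ the operator $(\mathcal D_E+\Sigma)^{-1}$ has nonnegative real part and norm at most $1/\epsilon$. Hence the following equations are well defined:

$$
\boxed{\;
\mathcal G=\int\nu(dE)\,(\mathcal D_E+\Sigma)^{-1},\qquad
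\Sigma=\Xi(\mathcal G):=\sum_{\sigma=\pm}\gamma_\sigma\Big(a_\sigma^{-1}+\frac{\gamma_\sigma}{m}\,\mathcal G\Big)^{-1}.}
\tag{7}
$$

Let $\psi_E=(u_E,v_E)$ be the unique $H^1$ solution of

$$
J(\partial_t-iE)\psi_E+\Sigma\psi_E=0,\qquad u_E(0)-v_E(0)=1 .
$$

Explicitly, $\psi_E=\phi_E-(\mathcal D_E+\Sigma)^{-1}(\Sigma-1)\phi_E$ with $\phi_E=(e^{(iE-1)t},0)$. Thus $u_E(0)$ is holomorphic in $\Sigma\in\mathbb H$ and locally bounded, uniformly in $E$.

**Theorem 1.** Assume (A), and let $\lambda,\lambda_0$ satisfy (5).

1. Equations (7) have exactly one solution with $\Sigma\in\mathbb H$. Their iteration converges to it geometrically in norm from every initial $\Sigma\in\mathbb H$.
2. The measure $N^{-1}\sum_j\delta_{f_j}$ converges weakly, almost surely, to a deterministic probability measure $\rho$, and

$$
\int\frac{\rho(df)}{\lambda-f}=\frac1{\lambda-\lambda_0}\int\nu(dE)\,u_E(0). \tag{8}
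$$

Existence and part 2 are proved in Appendix B. Uniqueness and convergence of the iteration are proved in Appendix C. In particular, the Hamiltonian enters $\varrho_{\rm st}$ through $\nu$ alone at every $m$ allowed by (A).

### 3.3 Large $m$

As a check, we show formally how (7) reduces to (1). No proof below uses this calculation.

Take $\lambda_0=f_0:=(\gamma_+-\gamma_-)/s$ and continue the equations to $\lambda=f_0+2\gamma_+\gamma_-b/s^2$, with $b\sim m^{-1/2}$. Then $\gamma_\sigma\zeta_\sigma=\sigma s/b$, and to leading order

$$
\Sigma=\frac s2-\frac{2s^2}{mb^2}\begin{pmatrix}0&0\\ \mathcal G_{12}&0\end{pmatrix},\qquad
\mathcal G_{12}=\int\nu(dE)\,u_E(0)\,|e_E\rangle\langle e_E|,
$$

where $e_E(t)=e^{(iE-s/2)t}$. The boundary condition becomes $1/u_E(0)=1-(2s^2/mb^2)\langle e_E|\mathcal G_{12}|e_E\rangle$. Since $|\langle e_E|e_{E'}\rangle|^2=[s^2+(E-E')^2]^{-1}$, this is (1) for $g(E)=u_E(0)/b$.

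## 4 The width for balanced baths

For $\gamma_+=\gamma_-$, exchanging the baths reverses the sign of $F$, so $\rho$ is even.

**Theorem 2.** Assume (A) and $\gamma_\pm=s/2$. For real $\omega$, let $g(\omega)$ be the unique solution with positive real part of

$$
g=\int\frac{\nu(dE)}{i(\omega-E)+s/A},\qquad A=2+\frac{s}{2m}\,g. \tag{9}
$$

Then

$$
\int f^2\rho(df)=\frac1{2m}\iint\frac{d\omega\,d\omega'}{(2\pi)^2}
\left|\frac{g(\omega)+\overline{g(\omega')}}{1+i(\omega-\omega')A(\omega)\overline{A(\omega')}/(4s)}\right|^2. \tag{10}
$$

The proof is in Appendix D. The variance of the particle number is $\frac14\sum_j(1-f_j^2)$. Equation (10) is therefore its exact limiting relative suppression below the binomial value $N/4$. Setting $A=2$ gives

$$
\frac1{2m}\iint\nu(dE)\,\nu(dE')\,\frac{s^2}{s^2+(E-E')^2},
$$

which is the large-$m$ result of Ref. [1].

## 5 Closed form at small $s$: local Wachter laws

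Let $\hat\nu(r)=\int e^{iEr}\nu(dE)$, and suppose that $\hat\nu\in L^1(\mathbb R)$. This holds for the semicircle and for the Cauchy law. Then $\nu$ has a continuous density $\nu(E)$. Put

$$
k_\sigma=\frac{\gamma_\sigma}m,\qquad
\chi(E)=\int_0^\infty dr\,e^{-iEr}\hat\nu(r),\qquad
T_\sigma(E)=\frac{8\pi k_\sigma\nu(E)}{|2+k_\sigma\chi(E)|^2},\qquad R_\sigma=1-T_\sigma. \tag{11}
$$

The $T_\sigma$ are the usual transmission coefficients of the channels [5]. Since $\operatorname{Re}\chi=\pi\nu$, they lie in $(0,1]$ wherever $\nu(E)>0$. For such $E$ consider the quadratic equation

$$
\big[R_++T_+(\lambda-1)G\big]\big[R_-+T_-(\lambda+1)G\big]=1. \tag{12}
$$

Its root $G\sim1/\lambda$ is the Stieltjes transform of a probability measure $\rho_E$ on $[-1,1]$. This is the Wachter law [4] for two Wishart matrices with $N/T_+$ and $N/T_-$ degrees of freedom. In the variable $\beta$ its density is

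$$
\varrho_E(\beta)=\frac{\Big[4T_+T_-(1-R_+R_-)-\big(T_-R_+e^{\beta/2}-T_+R_-e^{-\beta/2}\big)^2\Big]_+^{1/2}}{4\pi T_+T_-\cosh(\beta/2)} . \tag{13}
$$

**Theorem 3.** Assume (A) and $\hat\nu\in L^1$. Fix $\gamma_+/\gamma_-$ and $k_{\max}<\infty$. Then

$$
\lim_{s\to0}\ \sup_{m\ge s/k_{\max}}\ \sqrt{\frac ms}\;
W_1\Big(\rho,\ \int\nu(dE)\,\rho_E\Big)=0, \tag{14}
$$

where $W_1$ is the Wasserstein distance in the variable $f$.

The proof is in Appendix E. Expanding (12) in $1/\lambda$ gives the mean and the variance of the occupation under $\rho_E$:

$$
\bar n(E)=\frac{T_-}{T_++T_-},\qquad \sigma_n^2(E)=\frac{T_+^2T_-^2}{(T_++T_-)^3}. \tag{15}
$$

The width of the distribution is thus of order $\sqrt{s/m}$, and the error in (14) is small compared with it.

### 5.1 $s\ll m$: semicircles

As $s/m\to0$ we have $T_\sigma=2\pi k_\sigma\nu(E)[1+O(s/m)]$. On the scale of its width, (13) becomes a semicircle centred at $\beta_0$, with squared radius $4(T_++T_-)\simeq8\pi s\nu(E)/m$. This is the small-$s$ law of Ref. [1]. By Theorem 3, for $\hat\nu\in L^1$ that law does not require many channels. It holds as $s\to0$ at every fixed $m>0$.

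### 5.2 $s\sim m$: few open channels

In this regime the width is of order one. For the Gaussian unitary ensemble (GUE), $\chi(E)=\sqrt{1-E^2/4}-iE/2$, and

$$
\frac1{T_\sigma(E)}=\frac12+\frac{k_\sigma+4/k_\sigma}{8\sqrt{1-E^2/4}} .
$$

The limiting law has three features that are absent from (1).

* It is unchanged when either coupling is replaced by its dual, $k_\sigma\to4/k_\sigma$.
* At $k_\pm=2$ the band centre has $T_\pm=1$, and its local density is $1/[2\pi\cosh(\beta/2)]$. The limiting modular energies then have unbounded support.
* If $k_+>k_-$ and $k_+k_->4$, then $T_+<T_-$ throughout the band. By (15) the system is more than half filled, although the loss rate exceeds the gain rate.

## 6 Confinement of the modular energies

We use Male's theorem [6, Theorem 1.6]. Suppose the normalised traces and the norms of all polynomials in a family of matrices converge almost surely to those in a $C^*$-algebra with a faithful trace. Then the same holds after an independent GUE matrix is adjoined. We apply it with $\mu_\pm$ realised as blocks of a GUE matrix of size $N+2M$. The family consists of the three block projections and, in part (b) below, $H_0\oplus0$.

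**Proposition 4.**

(a) Let $m>1$. Almost surely,

$$
\lim_{N\to\infty}\ \sup_{H_0}\ \max_j|\beta_j-\beta_0|=2\operatorname{artanh}\frac{\sqrt{2m-1}}m, \tag{16}
$$

where the supremum is over all Hermitian matrices, including those that depend on the baths.

(b) Assume (A). Suppose that $\nu$ has compact support, and that the spectrum of $H_0$ converges to it almost surely in Hausdorff distance. Then the spectrum of $F$ converges in the same sense to the support of $\rho$.

*Proof.* (a) As observed in Ref. [1], Eq. (2) gives $e^{\beta_j}=y^\dagger\Gamma_+y/y^\dagger\Gamma_-y$ for an eigenvector $y$ of $F$. So $e^{\beta_j}$ lies between the extreme eigenvalues of $\Gamma_-^{-1/2}\Gamma_+\Gamma_-^{-1/2}$.

Either extreme is attained. Let the unit vector $y$ extremise the quotient, and take $H_0=-i[Q,yy^\dagger]$. Then $K^\dagger y=(y^\dagger Qy)y$, and (2) gives $y^\dagger Fy=y^\dagger Dy/(2y^\dagger Qy)$. This equals the bound on the spectrum of $F$ just found, so it is an eigenvalue.

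For $m>1$ the spectrum of $\Gamma_-$ stays away from zero, so $\Gamma_-^{-1/2}$ is uniformly approximated by polynomials. By Male's theorem the two extreme eigenvalues converge to the edges of their limiting law. These edges are $e^{\beta_0}(1\pm h)/(1\mp h)$ with $h=\sqrt{2m-1}/m$ [4], which gives (16).

(b) By (3) and the boundedness of $H_0$, for each $\epsilon>0$ there is a fixed self-adjoint polynomial in $H_0,\Gamma_\pm$ within $\epsilon$ of $F$ in norm for large $N$. Its spectrum converges to the support of its limiting law. The ordered eigenvalues of the two matrices differ by at most $\epsilon$. Hence their spectra, and also the supports of their limiting laws, are within Hausdorff distance $\epsilon$. Let $\epsilon\to0$. ∎

The finite-$m$ bound of Ref. [1] is $4\operatorname{artanh}m^{-1/2}$. The value (16) is strictly smaller for every $m>1$, since the comparison reduces to $(m-1)^2(2m+1)>0$. At large $m$ it is asymptotic to $2\sqrt{2/m}$, the bound obtained there within the Gaussian approximation.

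## 7 Relation to earlier work

The closest work is Ref. [1]. Besides (1), it derives a Keldysh saddle-point equation for the averaged Green function of a GUE Hamiltonian at any $m$. The bath term of that equation has the same algebraic form as $\Xi$. It is translation invariant in time and is used there for the spectrum of the decay rates. The half-line and its boundary condition are what give access to the spectrum of $F$. Costa *et al.* [7] study a related model without particle-number symmetry and discuss its steady state at weak and strong dissipation.

Random Lyapunov equations also describe the covariance of linear networks. For a Ginibre drift and an identity source, Zavatone-Veth [8] proves that the spectrum converges. He obtains a closed equation in discrete time and an infinite hierarchy in continuous time. Feng [9] finds the continuous-time law near instability. In these models the source is not random, whereas here it is built from the same matrices as the damping.

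Jordan, Sukhorukov and Pilgram [10] treat the instantaneous charge of a chaotic cavity by a semiclassical stochastic path integral, with the statistics of the contacts as input. After a change of variables, (12) is the zero-energy condition of their method for two binomial contacts. That method suggested the conservation law in Appendix E, whose matrix form is familiar from circuit theory [11]. Theorem 3 derives (12) from the microscopic model, as a statement about the eigenvalues of $F$, with an error uniform in $m$.

The resummation in Appendix B is the standard free-cumulant derivation of a subordination relation [16]. Proving uniqueness through a holomorphic self-map of an operator half-plane follows Helton, Rashid Far and Speicher [12].

## 8 Conclusion

Under assumption (A), Eqs. (7) and (8) determine the limiting steady-state spectrum of the Thompson–Kamenev model at finite $m$. In general they are operator equations, and we have not solved them in closed form. They give the explicit width (10) for balanced baths. For $\hat\nu\in L^1$, small $s$ and bounded $s/m$, they give the superposition of the laws (13). The exponent at the spectral edge and the local statistics of the $\beta_j$ at finite $m$ are not addressed here.

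## Appendix A. Uniform relaxation

We use two known results.

* For an $n\times l$ standard complex Gaussian matrix with $n/N\to a$ and $l/N\to a'$, the largest singular value divided by $\sqrt N$ tends almost surely to $\sqrt a+\sqrt{a'}$. If $a>a'$, the smallest tends to $\sqrt a-\sqrt{a'}$ [13]. This gives $\|\Gamma_\pm\|\le C$.
* If $\operatorname{Re}K\ge0$ and $\|(K-iE)y\|\ge c\|y\|$ for all real $E$ and all $y$, then $\|e^{-Kt}\|\le e^{\pi/2-ct}$ [14, Theorem 1.3].

Choose $\alpha<2m$ larger than every atom of $\nu$. Each point of $[-\infty,\infty]$ has a closed neighbourhood of mass below $\alpha$. By compactness there are $\delta>0$ and finitely many closed intervals $I_l$, possibly unbounded, with $\nu(I_l)<\alpha$ and such that every $[E-\delta,E+\delta]$ lies in one of them.

For large $N$ the spectral projection $e_l$ of $H_0$ on $I_l$ has rank at most $\alpha N$. It is independent of the $2M$ channels. The first result therefore gives $\|Q^{1/2}e_ly\|\ge c_1\|e_ly\|$ for all $l$ and $y$, with $c_1>0$.

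Let $\|y\|=1$ and $\epsilon=\|(K-iE)y\|\le1$. Taking the real part of $y^\dagger(K-iE)y$ gives $\|Q^{1/2}y\|^2\le\epsilon$. Hence $\|(H_0-E)y\|\le C\sqrt\epsilon$. For the interval containing $[E-\delta,E+\delta]$ we obtain

$$
\|(1-e_l)y\|\le C\sqrt\epsilon/\delta,\qquad
c_1\|e_ly\|\le\sqrt\epsilon+C\|(1-e_l)y\| .
$$

Since $\|y\|=1$, the number $\epsilon$ is bounded below, uniformly in $E$ and $N$. The second result proves Lemma 1. ∎

## Appendix B. Derivation of the Dyson equation

The argument uses only $|\zeta_\pm|<1$. We add a uniform damping $\eta$, average at large $\eta$, and continue back to $\eta=0$.

**Finite $N$.** Let $\mathbf A_\eta$ be the operator in (6) plus $\eta$, with the boundary condition $u(0)=v(0)$. Put

$$
\Phi_\eta=\int_0^\infty dt\,e^{-2\eta t}e^{-Kt}\Big(\sum_\sigma\zeta_\sigma\Gamma_\sigma\Big)e^{-K^\dagger t}.
$$

By (4) and the Cauchy–Schwarz inequality, $\|\Phi_\eta\|\le\max|\zeta_\sigma|<1$ for $\operatorname{Re}\eta\ge0$. By (3), $\partial_\eta\Phi_\eta$ is bounded for $\operatorname{Re}\eta\ge-c/2$. Hence $\|\Phi_\eta\|$ stays uniformly below one on a half-plane $\Omega=\{\operatorname{Re}\eta>-c'\}$, with $0<c'\le c/2$ independent of $N$.

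To solve $\mathbf A_\eta(u,v)=(\xi,\xi')$, set $w=v-\Phi_\eta u$. The Lyapunov equation for $\Phi_\eta$ gives $-\dot w+(K+\eta)w=\xi'+\Phi_\eta\xi$. Therefore

$$
\begin{aligned}
w(t)&=\int_t^\infty dt'\,e^{-(K+\eta)(t'-t)}(\xi'+\Phi_\eta\xi)(t'),\\
u(t)&=e^{-(K^\dagger+\eta)t}(1-\Phi_\eta)^{-1}w(0)+\int_0^tdt'\,e^{-(K^\dagger+\eta)(t-t')}\xi(t').
\end{aligned}\tag{B.1}
$$

The kernel of $\mathbf A_\eta^{-1}$ is thus holomorphic on $\Omega$ and bounded by $Ce^{-c|t-t'|/2}$, uniformly in $N$. Its $11$ block at $(t,t')=(0^+,0)$ is $(1-\Phi_\eta)^{-1}$. Let $\mathcal G_\eta^N$ be the normalised partial trace of $\mathbf A_\eta^{-1}$ over $\mathbb C^N$. Since $\operatorname{Re}a_\sigma\ge0$, we have $\operatorname{Re}\mathcal G_\eta^N\ge0$ for $\operatorname{Re}\eta\ge0$.

**Large damping.** The operator $g_E=(\mathcal D_E+\eta)^{-1}$ has the kernel $e^{iE(t-t')}\Lambda_\eta(t,t')$, where

$$
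\Lambda_\eta(t,t')=\begin{pmatrix}\theta(t-t')e^{-\eta(t-t')}&e^{-\eta(t+t')}\\0&\theta(t'-t)e^{-\eta(t'-t)}\end{pmatrix}. \tag{B.2}
$$

For large real $\eta$, expand $\mathbf A_\eta^{-1}$ in the baths. The kernel of the term of order $j$ is bounded by $2(C/\eta)^je^{-\eta|t-t'|/2}$. It is a sum of time integrals of

$$
(-1)^j\Lambda_\eta a_{\sigma_1}\Lambda_\eta\cdots a_{\sigma_j}\Lambda_\eta\otimes W,\qquad
W=e^{iH_0r_0}\Gamma_{\sigma_1}e^{iH_0r_1}\cdots\Gamma_{\sigma_j}e^{iH_0r_j},
$$

where the $r_i$ are the successive time differences.

The matrices $\Gamma_\pm$ are independent, unitarily invariant and bounded. Hence $\arctan H_0$, $\Gamma_+$ and $\Gamma_-$ are almost surely asymptotically free [15, Sec. 4.3]. By tightness of the level density, each $e^{iH_0r}$ is approximated in normalised Hilbert–Schmidt norm by uniformly bounded polynomials in $\arctan H_0$. On a single event of probability one, all traces $N^{-1}\operatorname{tr}W$ therefore converge to their free values $\langle W\rangle$.

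The $l$-th free cumulant of $\Gamma_\sigma$ is $m(\gamma_\sigma/m)^l$, and mixed cumulants vanish. Sort the moment–cumulant formula [16, Lectures 11 and 14] by the block that contains the first $\Gamma$. This gives $\langle W\rangle=\int\nu(dE)\langle W\rangle_E$, where $\langle e^{iH_0r}\rangle_E=e^{iEr}$ and, recursively,

$$
\langle W\rangle_E=e^{iEr_0}\sum m\Big(\frac{\gamma_{\sigma_1}}m\Big)^l\langle W_1\rangle\cdots\langle W_{l-1}\rangle\,\langle W_l\rangle_E. \tag{B.3}
$$

The sum runs over all factorisations $W=e^{iH_0r_0}\Gamma_{\sigma_1}W_1\Gamma_{\sigma_1}W_2\cdots\Gamma_{\sigma_1}W_l$ into subwords of the same form. There are at most $4^j$ non-crossing partitions, so $|\langle W\rangle_E|\le C^j$. All series therefore converge absolutely at large $\eta$.

Let $\mathcal G_{\eta,E}$ be the series with $W$ replaced by $\langle W\rangle_E$. The kernel of $\mathcal G_\eta^N$ tends to that of $\mathcal G_\eta=\int\nu(dE)\mathcal G_{\eta,E}$. Inserting (B.3) and summing over each subword separately gives

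$$
\mathcal G_{\eta,E}=g_E-g_E\Big[\sum_\sigma\sum_{l\ge1}m\Big(\frac{\gamma_\sigma}m\Big)^la_\sigma(-\mathcal G_\eta a_\sigma)^{l-1}\Big]\mathcal G_{\eta,E}.
$$

The bracket equals $\Xi(\mathcal G_\eta)$. Taking also the kernel at $(0^+,0)$, we find

$$
\mathcal G_\eta=\int\nu(dE)\big[\mathcal D_E+\eta+\Xi(\mathcal G_\eta)\big]^{-1},\qquad
\lim_{N\to\infty}\frac1N\operatorname{tr}(1-\Phi_\eta)^{-1}=\int\nu(dE)\,u_E(0), \tag{B.4}
$$

where $u_E$ is computed with $\Sigma=\eta+\Xi(\mathcal G_\eta)$.

**Removing the damping.** By the uniform kernel bound and Vitali's theorem, the kernel of $\mathcal G^N_\eta$ and its value at $(0^+,0)$ converge on all of $\Omega$. The limit $\mathcal G_\eta$ is a bounded holomorphic family. It is the weak limit of $\mathcal G_\eta^N$, so its real part is nonnegative for $\operatorname{Re}\eta\ge0$. There $\Xi(\mathcal G_\eta)\in\mathbb H$.

Both identities (B.4) thus relate functions that are holomorphic for $\operatorname{Re}\eta>0$ and continuous at $\eta=0$. They therefore hold at $\eta=0$. The first is then (7). Since $\Phi_0=(F-\lambda_0)/(\lambda-\lambda_0)$, the second is (8). Convergence of the Stieltjes transforms of measures on $[-1,1]$ implies their weak convergence. ∎

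## Appendix C. Uniqueness and iteration

Write $\mathfrak G(\Sigma)$ for the integral in (7), and let $(\mathcal G_*,\Sigma_*)$ be the solution just constructed. We have $\operatorname{Re}a_\sigma^{-1}\ge2(1-|\zeta_\sigma|)>0$. Also,

$$
\operatorname{Re}\big[(1+\delta)\mathfrak G(\Sigma)-\delta\mathcal G_*\big]\ge-\delta\|\mathcal G_*\|\qquad(\Sigma\in\mathbb H,\ \delta\ge0).
$$

For small $\delta\ge0$, the map

$$
\mathcal T_\delta(\Sigma)=\Xi\big((1+\delta)\mathfrak G(\Sigma)-\delta\mathcal G_*\big)
$$

is therefore a holomorphic self-map of $\mathbb H$. It fixes $\Sigma_*$, and its derivative there is $(1+\delta)\mathcal T_0'(\Sigma_*)$.

Map $\mathbb H$ biholomorphically onto the open unit ball by

$$
X=(Y-1)(Y+1)^{-1},\qquad Y=(\operatorname{Re}\Sigma_*)^{-1/2}(\Sigma-i\operatorname{Im}\Sigma_*)(\operatorname{Re}\Sigma_*)^{-1/2}.
$$

Then $\mathcal T_\delta$ becomes a self-map $\Psi_\delta$ of the ball with $\Psi_\delta(0)=0$. For a fixed small $\delta>0$, Cauchy's estimate $\|\Psi_\delta'(0)\|\le1$ gives $\|\Psi_0'(0)\|\le\vartheta:=1/(1+\delta)$.

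For a unit vector $X$ and a unit linear functional $\ell$, the function $\ell(\Psi_0(zX))/z$ is bounded by one in the unit disc and by $\vartheta$ at $z=0$. The Schwarz–Pick lemma then gives

$$
\|\Psi_0(X)\|\le\|X\|\,\frac{\|X\|+\vartheta}{1+\vartheta\|X\|}\qquad(\|X\|<1).
$$

The fraction is below one and increases with $\|X\|$. Every orbit thus tends to zero geometrically, and there is no other fixed point. This completes the proof of Theorem 1. ∎

## Appendix D. The width: derivation

Stack $\mu_+$ and $\mu_-$ into a $d\times N$ matrix $\mu$, with $d=2M$. Then $2Q=\mu^\dagger\mu$ and $D=\mu^\dagger V\mu$, where $V=\operatorname{diag}(1_M,-1_M)$. With $\Pi(t,t')=\mu e^{-K^\dagger t}e^{-Kt'}\mu^\dagger$, Eqs. (2) and (4) give

$$
\operatorname{tr}F^2=\iint dt\,dt'\operatorname{tr}(V\Pi V\Pi^\dagger),\qquad \iint dt\,dt'\operatorname{tr}\Pi\Pi^\dagger=N.
$$

For equal rates, replacing $\mu$ by $U\mu$ with $U$ Haar unitary preserves the law of $\mu$ and leaves $K$ unchanged. Its only effect on $F$ is $V\to U^\dagger VU$. Since $V^2=1$ and $\operatorname{tr}V=0$, the Haar average of $VXV$ is $(d\operatorname{tr}X\cdot1-X)/(d^2-1)$. Hence

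$$
\mathbb E_U\,\frac1N\operatorname{tr}F^2=\frac{dN}{d^2-1}\iint dt\,dt'\,\Big|\frac1N\operatorname{tr}\Pi\Big|^2-\frac1{d^2-1}. \tag{D.1}
$$

Expanding $e^{-Kt}$ in $Q$ expresses $N^{-1}\operatorname{tr}\Pi$ through the words of Appendix B. It therefore converges pointwise to a function $\pi(t,t')$, and it is dominated by $Ce^{-c(t+t')}$. Taking expectations in (D.1) and using $\|F\|\le1$, we obtain

$$
\int f^2\rho(df)=\frac1{2m}\iint dt\,dt'\,|\pi|^2,\qquad
\pi=-(\partial_t+\partial_{t'})\big\langle e^{-K^\dagger t}e^{-Kt'}\big\rangle. \tag{D.2}
$$

Now apply Appendix B with $\zeta_\pm=0$. By (B.1), $\mathcal G$ is upper triangular. Its entry $\mathcal G_{11}=\mathcal G_{22}^\dagger$ is causal convolution with $\langle e^{-K^\dagger t}\rangle$, and $\mathcal G_{12}(t,t')=\langle e^{-K^\dagger t}e^{-Kt'}\rangle$. Also $\Sigma=s(2+\kappa\mathcal G)^{-1}$, with $\kappa=s/2m$.

Take Laplace transforms, $t\to z$ and $t'\to z'$. Causal convolutions on the left of a kernel and anticausal ones on its right become multiplications. Let $g(z)$, $g'(z')$ and $C(z,z')$ be the transforms of $\mathcal G_{11}$, $\mathcal G_{22}$ and $\mathcal G_{12}$, where the prime is a label. Put $A=2+\kappa g$ and $A'=2+\kappa g'$. By (3) we may set $z=i\omega$ and $z'=-i\omega'$, so that $g'=\overline{g(\omega')}$.

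The $11$ entry of (7) is (9). Its solution is unique by the argument of Appendix C, applied to scalars. The transform of $\Sigma_{12}$ is $-s\kappa C/AA'$, so the $12$ entry reads

$$
C=\Big(1+\frac{s\kappa C}{AA'}\Big)\int\frac{\nu(dE)}{(z-iE+s/A)(z'+iE+s/A')}
=\Big(1+\frac{s\kappa C}{AA'}\Big)\frac{g+g'}{z+z'+s/A+s/A'} .
$$

The term $1$ comes from the boundary condition $u(0)=v(0)$. Since $A+A'=4+\kappa(g+g')$, we get $C=(g+g')/(z+z'+4s/AA')$. The transform of $\pi$ is then

$$
g+g'-(z+z')C=\frac{g+g'}{1+(z+z')AA'/(4s)} .
$$

Plancherel's theorem turns (D.2) into (10). ∎

## Appendix E. The small-$s$ law: derivation

Put $p_\sigma=\gamma_\sigma/s$ and $k=s/m$, so that $k_\sigma=p_\sigma k$. We first treat small $k$, uniformly down to $k=0$, and then continue analytically in $k$.

### E.1 A contraction uniform in $s$

Take $\lambda_0=f_0=p_+-p_-$ and $\lambda=f_0+\sqrt k\,b$. Then $\sum p_\sigma a_\sigma=\frac12$. The matrices $\alpha_\sigma=\sqrt k\,a_\sigma$ are continuous down to $k=0$, and $\|\alpha_\sigma\|\le\epsilon:=\sqrt k+2/|b|$. With $\Sigma=s(\frac12+Z)$, the second equation in (7) expands as

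$$
Z=\sum_\sigma p_\sigma\sum_{j\ge1}(-p_\sigma)^jk^{(j-1)/2}\,\alpha_\sigma(\mathcal G\alpha_\sigma)^j. \tag{E.1}
$$

Write kernels as functions of the slow time $\tau=st$ and the lag $r=t-t'$, and extend them by zero to negative times. The operator product becomes

$$
(XY)(\tau,r)=\int dr'\,X(\tau,r')\,Y(\tau-sr',r-r').
$$

Let $\|X\|_*$ be the infimum of $\int h(r)\,dr$ over all majorants $\|X(\tau,r)\|\le h(r)$. This norm is complete and submultiplicative, and it dominates the operator norm.

Let $\Lambda=\Lambda_{1/2}$, from (B.2). Expand the first equation in (7) in $Z$ and integrate over $E$. This gives

$$
\begin{aligned}
\mathcal G(\tau,r)=\sum_{j\ge0}(-1)^j\int\prod_{i=1}^jd\tau_i\,dr_i\;&\hat\nu\Big(r-\sum_ir_i\Big)\,\Lambda(\tau,\tau_1)Z(\tau_1,r_1)\Lambda(\tau_1-sr_1,\tau_2)\\
&\cdots Z(\tau_j,r_j)\,\Lambda(\tau_j-sr_j,\tau-sr).
\end{aligned}\tag{E.2}
$$

The term $j=0$ is $\hat\nu(r)\Lambda(\tau,\tau-sr)$. At $s=0$ we define it by its limit as $s\downarrow0$, so the equations make sense for all $s\ge0$. The quantity $\mathcal U=\int\nu(dE)\,u_E(0)$ is the $11$ entry of (E.2) at $\tau=r=0$, with the term $j=0$ equal to one.

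Since $\|\Lambda(\tau,\tau')\|\le2e^{-|\tau-\tau'|/2}$, the $j$-th term of (E.2) has norm at most $2\|\hat\nu\|_1(8\|Z\|_*)^j$. The corresponding term of $\mathcal U$ is at most $2(8\|Z\|_*)^j$. On the ball $\|Z\|_*\le1/16$, both $\mathcal G$ and $\mathcal U$ are therefore bounded and Lipschitz, uniformly in $s$.

For small $\epsilon$, the composition of (E.2) with (E.1) has norm and Lipschitz constant $O(\epsilon^2)$. Thus there are $k_0,B>0$ such that it is a $\frac12$-contraction of the ball for all $s\ge0$, $0\le k\le k_0$ and $|b|>B$. Write $\mathcal U(s,k,b)$ for the value of $\mathcal U$ at the fixed point. It is holomorphic in $b$.

Let $s,k>0$, and take $|b|$ so large that (5) holds. The fixed point has $\Sigma\in\mathbb H$, so it is the solution in Theorem 1. Hence

$$
\mathcal U(s,k,b)=\int\frac{b}{b-y}\,\tilde\rho(dy), \tag{E.3}
$$

where $\tilde\rho$ is the law of $y=(f-f_0)/\sqrt k$. The left side is holomorphic for $|b|>B$. It follows that $\tilde\rho$ is supported in $[-B,B]$, and that (E.3) holds for all $|b|>B$.

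### E.2 Continuity at $s=0$

We claim that

$$
\mathcal U(s_n,k_n,b)\to\mathcal U(0,k,b)\quad\text{if}\quad 0\le s_n\to0,\quad k_n\to k\ \text{ in }[0,k_0]. \tag{E.4}
$$

Start the iteration at $Z=0$. By induction, each iterate $X$ of $Z$ or $\mathcal G$ has two properties.

1. It has a bounded integrable majorant independent of $n$. For $Z$ the integral of this majorant is at most $1/16$.
2. For $r\ne0$ and $\tau_n\to\tau>0$, the value $X(\tau_n,r)$ at $(s_n,k_n)$ tends to the value $X(\tau,r)$ at $(0,k)$.

The first follows from the estimates of Sec. E.1, applied to majorants, and from $|\hat\nu|\le1$. The second is preserved by products, and hence by (E.1), by dominated convergence. In (E.2) it holds for $j=0$ by definition. For $j\ge1$ we apply dominated convergence first in the $\tau_i$ and then in the $r_i$. The discontinuities of $\Lambda$ affect only a null set.

The same argument gives convergence of $\mathcal U$ for each iterate. The $l$-th iterate is within $2^{-l}$ of the fixed point, uniformly in the parameters, and $\mathcal U$ is Lipschitz. This proves (E.4).

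### E.3 The local problem

Let $s=0$ and $0<k\le k_0$. Take $b$ real and so large that $\lambda\ge2$ and $|\zeta_\sigma|\le\frac12$. Then $\|Z\|_*=O(k)$. The constants below are uniform in $E$ and $b$, and we decrease $k_0$ if necessary.

Products are now convolutions in $r$. We pass to $\hat X(\tau)=\int dr\,e^{-iEr}X(\tau,r)$ at a fixed $E$ with $\nu(E)>0$. Let $\Lambda^E$ be the Green function of the ordinary differential operator $\mathcal D_0+\frac12+\hat Z(\tau)$. In its Neumann series only the zeroth term jumps on the diagonal, and the jump is $J$. Since $\chi+\bar\chi=2\pi\nu(E)$, Eq. (E.2) becomes

$$
\hat{\mathcal G}(\tau)=\chi\,\Lambda^E(\tau^+,\tau)+\bar\chi\,\Lambda^E(\tau^-,\tau).
$$

With $P(\tau)=\Lambda^E(\tau^+,\tau)J$ we therefore have

$$
\hat{\mathcal G}J=2\pi\nu(E)P-\bar\chi,\qquad \mathcal U(0,k,b)=\int\nu(dE)\,P_{11}(0). \tag{E.5}
$$

Put $S=J(\frac12+\hat Z)$, and consider solutions of $\dot\psi=-S\psi$. The columns of $P(\tau)$ are values of square-integrable solutions. The columns of $1-P(\tau)$ are values of solutions with $u(0)=v(0)$, which form a line. The two spaces meet only in zero, because the differential operator is invertible. Hence $P$ is the rank-one projection onto the first along the second. In particular,

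$$
\dot P=-[S,P],\qquad P_{12}(0)=-P_{11}(0).
$$

Summing (E.1) and using (E.5) gives

$$
S=\sum_\sigma p_\sigma B_\sigma^{-1},\qquad
B_\sigma=4P_\sigma-2+k_\sigma\big(2\pi\nu(E)P-\bar\chi\big),\qquad
P_\sigma=\begin{pmatrix}1&0\\\zeta_\sigma&0\end{pmatrix}.
$$

This flow has a conserved quantity:

$$
\frac d{d\tau}\sum_\sigma\ln\det B_\sigma=2\pi\nu(E)\,k\operatorname{tr}(S\dot P)=-2\pi\nu(E)\,k\operatorname{tr}(S[S,P])=0 .
$$

For rank-one $2\times2$ projections, $\det(xP_\sigma+yP-z)=z^2-z(x+y)+xy(1-\operatorname{tr}PP_\sigma)$. With the definition (11) this yields

$$
\det B_\sigma=-|2+k_\sigma\chi|^2\,\big[R_\sigma+T_\sigma(P_{11}+\zeta_\sigma P_{12})\big]. \tag{E.6}
$$

We evaluate the conserved product at both ends of the half-line. The matrix $P$ is bounded, $P_{11}=1+O(k)$, and $S_{11}-S_{22}=1+O(k)$. The formula for $B_\sigma$ gives $S_{12}=O(k)P_{12}$. Hence

$$
\dot P_{12}=-(S_{11}-S_{22})P_{12}+S_{12}(P_{11}-P_{22})=-[1+O(k)]P_{12},
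$$

and $P_{12}\to0$ as $\tau\to\infty$. Since $P_{11}(1-P_{11})=P_{12}P_{21}$, it follows that $P_{11}\to1$. Both brackets in (E.6) thus tend to one.

At $\tau=0$, put $G=P_{11}(0)/(\lambda-f_0)$. Then $P_{11}+\zeta_\sigma P_{12}=(\lambda-\sigma)G$, and the conservation law is exactly (12).

For real $\lambda>1$ the two roots of (12) are real and of opposite signs. Since $P_{11}(0)=1+O(k)$, our $G$ is the positive root, which is the Stieltjes transform of $\rho_E$. Consequently (E.3) holds at $s=0$, with $\tilde\rho$ the rescaled mixture $\int\nu(dE)\rho_E$. As before, it extends to $|b|>B$, and this rescaled mixture is supported in $[-B,B]$.

Now let $s_n\to0$ and $k_n\in(0,k_0]$. Passing to a subsequence, we may assume that $k_n$ converges. By (E.4), the rescaled $\rho$ and the rescaled mixture have transforms with the same limit. Both are supported in $[-B,B]$, so their Wasserstein distance tends to zero. This proves (14) for $k_{\max}=k_0$.

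### E.4 Arbitrary coupling

Fix $m$, and let $Q_1,D_1$ be the bath matrices at $k=1$. For $\operatorname{Re}k>0$ define

$$
F(k)=k\int_0^\infty dt\,e^{-(iH_0+kQ_1)t}D_1e^{-(-iH_0+kQ_1)t}.
$$

The computation behind (4), with the Cauchy–Schwarz inequality, gives $\|F(k)\|\le|k|/\operatorname{Re}k$. By Theorem 1 and Vitali's theorem, each moment of $\rho$ extends holomorphically to $\operatorname{Re}k>0$. These extensions are locally bounded, uniformly in $m$.

For the mixture, let $M_l$ be the moments of $\rho_E$, and put

$$
q=\frac{T_+}{T_++T_-},\qquad X_\sigma=(\lambda-\sigma)G-1=\sum_{l\ge1}(M_l-\sigma M_{l-1})\lambda^{-l}.
$$

Equation (12) reads $qX_++(1-q)X_-+qT_-X_+X_-=0$. By recursion, each $M_l$ is a polynomial in $q$ and $T_-$.

Both $q$ and $T_-$ are rational in $k$, and the common factor $k\nu(E)$ cancels from $q$. Their coefficients are bounded in $E$, because $|\chi|\le\|\hat\nu\|_1$. Their denominators are bounded away from zero for $k>0$, because $|2+k_\sigma\chi|^2\ge4$. The moments of the mixture are therefore real analytic on $k>0$. They do not depend on $m$.

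By Sec. E.3, as $m\to0$ the moments of $\rho$ converge to those of the mixture for $0<k<k_0$. Vitali's theorem and the identity theorem extend this convergence to all $k>0$, locally uniformly. On $[k_0,k_{\max}]$ the limit $s\to0$ forces $m\to0$, the factor $\sqrt{m/s}$ is bounded, and all measures are supported in $[-1,1]$. This gives (14) on the remaining range and proves Theorem 3. ∎
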